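# Universality of Near-Optimal Polyadic Decompositions of Matrix Multiplication Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyadic decompositions of a matrix multiplication tensor with a given number of terms form an algebraic set. A decomposition that is not equivalent to a discrete one might still be deformed into a discrete one within this set. We show that this can fail close to the rank. Let $R(N)$ be the rank of $N\times N$ matrix multiplication over $\mathbb R$ or $\mathbb C$. For every nonempty algebraic set $\mathcal S$ defined over $\mathbb Q$, every $\varepsilon>0$ and all large $N$, there is an $F\le R(N)+N^{2+\varepsilon}$ such that $\mathcal S$ is a retract of a union of connected components of the set of $F$-term decompositions. The retraction respects fields of definition. Consequently, some connected components contain no discretizable decomposition, and every finitely presented group is a retract of the fundamental group of a real component. The proof requires no knowledge of $R(N)$ or of the optimal decompositions.

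## 1. Introduction

An algorithm that multiplies two $N\times N$ matrices with $F$ bilinear products is a decomposition of the matrix multiplication tensor into $F$ rank-1 terms. The smallest possible $F$ is the rank $R(N)=N^{\omega+o(1)}$. Strassen [19] proved that $\omega<2.81$, and the bound $\omega\le 9/4$ was recently announced in [16].

Little is known about the set of all decompositions of a given length. For $N=2$ and $F=7$, it is a single equivalence class, by a theorem of de Groote [5]. Families of inequivalent decompositions were found for $N=3$ by Johnson and McLoughlin [9] and by Heule, Kauers and Seidl [7], and for $N=4$ by Li, Wang and Hu [12]. Local dimensions and local rigidity of particular decompositions are studied in [11, 1].

Berger, Absil, De Lathauwer, Jungers and Van Barel [2] asked how many essentially different decompositions exist, and which of them are equivalent to discrete ones. Beyond the $2\times2$ case, most of their numerical samples fail a necessary criterion for the usual coefficient sets. Moran, Schwartz and Yuan [15] later proved that a decomposition of Smirnov has no rational equivalent, and that one of Kaporin has no real equivalent.

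These obstructions concern one equivalence class at a time. However, a numerical method can leave an equivalence class by moving along a family of exact decompositions. What limits such a method is the *connected component* in which it starts.

The aim of this paper is to show that these components can be arbitrarily complicated, both arithmetically and topologically. For large $N$, any given algebraic set defined over $\mathbb Q$ appears as a retract of a union of components, with at most $R(N)+N^{2+\varepsilon}$ terms (Theorem 2.1). In particular, there are algorithms with exponent arbitrarily close to $\omega$ that cannot be made rational by any deformation with the same number of terms. If $\omega>2$, their length can be taken to be $(1+o(1))R(N)$. We are not aware of an earlier proof that a component without rational points exists, for any length.

Universality theorems of this type go back to Mnëv [14]. The closest results are due to Shitov [18] and to Schaefer and Štefankovič [17], who encode polynomial systems in the rank of tensors built for that purpose. Here the tensor is imposed, and its short decompositions are unknown. We handle this by computing a thin border of the matrix product with a very rigid family of terms. This border isolates the remaining terms, about which we only need to know that their number is minimal.

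Section 2 states the main result. Section 3 introduces two building blocks, which are assembled in Section 4. Rigidity is proved in Section 5, and the proof is completed in Section 6.

## 2. Preliminaries

### 2.1. Matrix multiplication tensors and polyadic decompositions

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Take three copies of $\mathbb F^{N\times N}$, called the *modes* $A,B,C$. Their standard basis vectors $a_{ij},b_{jk},c_{ki}$ are the *variables*. The matrix multiplication tensor is
$$\Phi_N=\sum_{i,j,k}a_{ij}b_{jk}c_{ki},$$
where tensor signs are omitted. Its monomials are called *true*, and two variables form a *true pair* if they occur in a common true monomial.

We write $u[a]$ for the coordinate of a vector $u$ along the variable $a$. A triple $\delta$ of linear maps, one for each mode, acts on tensors by
$$\delta\cdot(abc)=\delta(a)bc+a\,\delta(b)c+ab\,\delta(c).$$

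An *$F$-term polyadic decomposition* is a list of matrices with $\Phi_N=\sum_{r=1}^FU_r\otimes V_r\otimes W_r$. The set of these lists, with its Euclidean topology, is denoted by $\mathrm{PD}_F(N)$.

### 2.2. Invariance transformations and discrete decompositions

We use the terminology of [2]. *Scaling transformations* multiply $U_r,V_r,W_r$ by scalars with product one. *Trace transformations* replace them by
$$g_1U_rg_2^{-1},\qquad g_2V_rg_3^{-1},\qquad g_3W_rg_1^{-1}$$
for invertible $g_1,g_2,g_3$. Together with permutations of the terms, these transformations define *equivalence*. A real decomposition is *discrete* if its entries lie in $t\mathbb Z$ for some real $t$. It is *discretizable* if it is equivalent to a discrete one.

*Can every short decomposition be deformed into a discretizable one? How complicated can the set of its deformations be?* Our main result addresses both questions.

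**Theorem 2.1.** *Let $\varepsilon>0$, and let $\mathcal S\subseteq\mathbb F^d$ be a nonempty algebraic set defined by polynomials with rational coefficients. For every sufficiently large $N$, there exist $F\le R(N)+N^{2+\varepsilon}$, an open and closed subset $\mathcal C\subseteq\mathrm{PD}_F(N)$, and continuous maps $\varphi:\mathcal C\to\mathcal S$ and $\psi:\mathcal S\to\mathcal C$ such that:*

1. *$\varphi\circ\psi$ is the identity of $\mathcal S$;*
2. *$\mathcal C$ and $\varphi$ are invariant under scaling and trace transformations;*
3. *if the rank-1 terms of $z\in\mathcal C$ have entries in a subfield $\mathbb K$, then $\varphi(z)\in\mathbb K^d$;*
4. *the rank-1 terms of every $z\in\mathcal C$ are linearly independent.*

### 2.3. Patterns

A *pattern* is a rectangular table whose entries are labeled "zero", "nonzero" or "free". A *realization* is a matrix of rank at most 3 that obeys the labels. The next lemma is a form of von Staudt's classical construction; see also [14, 18].

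**Lemma 2.2.** *There is a pattern such that every matrix obeying it has rank at least 3, together with a continuous map $\rho$ from its realizations to $\mathcal S$. The map $\rho$ is rational over $\mathbb Q$ and invariant under rescaling of rows and columns. It has a continuous right inverse, given as a product of two continuous matrices with inner dimension 3.*

*Proof.* Add auxiliary unknowns that are polynomials in the original ones. We may then describe $\mathcal S$ by $x_0=0$, $x_1=1$ and equations $x_k=x_i+x_j$ or $x_k=x_ix_j$.

Rows represent points of the projective plane, columns represent lines, and "zero" means incidence. Start with points $e_1,e_2,e_3,u$ and lines $\ell_1,\ell_2,\ell_3$. Require $\ell_i(e_j)=0$ for $i\ne j$, $\ell_i(e_i)\ne0$ and $\ell_i(u)\ne0$. This forces rank at least 3. A point $p$ with $\ell_3(p)\ne0$ has the affine coordinates
$$\frac{\ell_i(p)\,\ell_3(u)}{\ell_3(p)\,\ell_i(u)},\qquad i=1,2.$$

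Add the diagonal through $e_3$ and $u$, and its point $e_4$ on $\ell_3$. Add a vertical line through $e_2$ and a horizontal line through $e_1$ for each unknown. Let $p_{ij}$ be an affine point on the $i$th vertical and the $j$th horizontal line. Put $p_{ii}$ on the diagonal, with $p_{00}=e_3$ and $p_{11}=u$.

For $x_k=x_ix_j$, add a line through $p_{00},p_{1i},p_{jk}$. For $x_k=x_i+x_j$, add a line through $e_4,p_{0i},p_{jk}$. Require $\ell_1(e_4)\neq0$, require the vertical lines to avoid $e_1$, and require the other added lines to avoid $e_2$. All remaining entries are free.

In any realization, $p_{ij}=(x_i,x_j)$ for a solution $x$ of the system. This defines $\rho$. Conversely, a solution gives coordinates for all points and lines, polynomially in $x$. ∎

## 3. Cells and gadgets

We assume $\varepsilon<1$ and put $K=\lceil4/\varepsilon\rceil$. We then fix a power $Q$ of 4 that is large in terms of $K$. The notation $O_K(1)$ stands for a bound independent of $Q$.

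### 3.1. Cells

Let $H$ be the field with $Q$ elements. Let $H_1$ be its group of nonzero cubes, with cosets $H_1,H_2,H_3$ of size $m=(Q-1)/3$. The *positions* of the three modes are
$$X=H_1\cup H_2,\qquad Y=H_2\cup H_3,\qquad Z=H_3\cup H_1.$$
A position in $H_i$ has *kind* $i$. Put $P=X\sqcup Y\sqcup Z$ and
$$J=\{(x,y,z)\in X\times Y\times Z:x+y+z=0\}.$$
Two positions lie in at most one triple of $J$. Multiplication by $H_1$ preserves $J$.

We use two standard consequences of the estimates of Gauss and Weil [13, Theorems 5.11 and 5.41]. A nontrivial additive character has sum at most $\sqrt Q$ in absolute value on each $H_i$. For $k\le4$ distinct elements $s_1,\dots,s_k$, the number of $y$ for which the $y+s_r$ lie in prescribed cosets is $3^{-k}Q+O(\sqrt Q)$.

**Lemma 3.1.** *The following statements and their cyclic analogues hold.*

1. *Every $w\ne0$ has $Q/9+O(\sqrt Q)$ representations in $H_i+H_j$. Every $w\in H$ has at least $Q/4$ representations in $Y+Z$.*
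2. *The triples of $J$ can be colored with $D\ge Q/4$ colors so that each color partitions $P$.*
3. *For distinct $x,x'\in X$, there is $(x,y,z)\in J$ with $x'+y\notin Z$ and $x'+z\notin Y$.*
4. *Let $h\in H$, and let $P_0$ contain at most one position of each mode. Suppose that $f:P\setminus P_0\to\mathbb F$ satisfies $f(x)+f(y)+f(z)=0$ whenever $x+y+z=h$, with at most three exceptional triples at each position. Then $f$ is constant in each mode, and the three constants sum to zero.*

*Proof.* Items 1 and 3 follow from the Weil estimate, with the shifts $0,w$ and $0,x,x',x+x'$ respectively. The element $0$ has $m$ representations in $Y+Z$.

For item 2, sort the triples by the kinds of their positions. There are eight types, which form four complementary pairs. One pair consists of $(1,2,3)$ and $(2,3,1)$. Each of the other six types has exactly two equal kinds. Multiplications and squaring induce all permutations of the three cosets, so complementary types have equally many triples. Two $H_1$-orbits of complementary types partition $P$, and we take such unions as colors.

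For item 4, subtract constants with sum zero so that $f$ has mean zero in the first two modes. Extend $f$ by zero on $P_0$, and consider
$$\Sigma=\sum_{x+y+z=h}|f(x)+f(y)+f(z)|^2.$$
A position outside $P_0$ occurs in at most five nonzero summands, so $\Sigma\le15\|f\|^2$. On the other hand, each cross term involves a function of mean zero. The nontrivial Fourier coefficients of the indicators of $X,Y,Z$ are at most $2\sqrt Q$. Hence $\Sigma\ge(Q/4-4\sqrt Q)\|f\|^2$, and $f=0$. ∎

A *cell* places distinct variables $a_x,b_y,c_z$ at the positions of $P$. In some modes it may have an additional variable at position $0$, called a *passenger*. Given nonzero *weights* $\tau$ on its positions, the cell provides the $Q$ rank-1 terms
$$\frac1Q\Big(\sum_x\chi(x)\tau_xa_x\Big)\Big(\sum_y\chi(y)\tau_yb_y\Big)\Big(\sum_z\chi(z)\tau_zc_z\Big),$$
where $\chi:H\to\{\pm1\}$ runs over the additive characters. These terms sum to
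$$\sum_{x+y+z=0}\tau_x\tau_y\tau_z\,a_xb_yc_z.$$
This is a restriction of a group algebra, as in [4]. We call these monomials the *monomials of the cell*, and those without passengers its *triples*.

A first-order *variation* of the first factors can be written uniquely as $\sum_{w\in H}\chi(w)\alpha_w$ with vectors $\alpha_w$. Define $\beta_w$ and $\gamma_w$ similarly. The resulting variation of the sum is
$$\sum_{y,z}\tau_y\tau_z\,\alpha_{y+z}b_yc_z+\sum_{x,z}\tau_x\tau_z\,a_x\beta_{x+z}c_z+\sum_{x,y}\tau_x\tau_y\,a_xb_y\gamma_{x+y}.\tag{1}$$
Every monomial in (1) contains a pair of variables of the cell. Put $f_h(x)=\alpha_{x+h}[a_x]/\tau_x$, and similarly in the other modes. For $x+y+z=h$, the coefficient of $a_xb_yc_z$ in (1) is
$$\tau_x\tau_y\tau_z\big(f_h(x)+f_h(y)+f_h(z)\big).\tag{2}$$

The function $f_0$ describes a change of weights. A function $f_h$ that is constant in each mode, with sum zero, describes a scaling transformation. Sums of variations of these two sorts are called *inessential*. The variation *induced* by linear maps $\delta$ has $\alpha_x=\tau_x\delta(a_x)$ at the occupied positions and $\alpha_w=0$ elsewhere, and similarly for $\beta,\gamma$.

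### 3.2. Gadgets

We now arrange cells so that their sums cancel. The idea is borrowed from the octahedral trades of design theory [6, 10].

Let $\Omega=(\mathbb Z/3\mathbb Z)^J$. For a position $x\in P$ and a set of colors $p\subseteq[D]$, let $u_x^p\in\Omega$ be the indicator of the triples through $x$ with color in $p$. The *gadget* has variable set $P\times\Omega$. For each $p$ and each $\zeta\in\Omega$, it has a cell $(p,\zeta)$ without passengers, which places the variable $(x,\zeta+u_x^p)$ at position $x$.

The cells with a given $p$ form a *layer*, and each layer partitions the variables. We name some of the cells:

- the *ports* are the cells of the layer $\emptyset$;
- the *outputs* are the cells of the layer $\{1,2,3\}$;
- the *summit* is the cell $([D],0)$;
- the *summit ports* are the ports that meet the summit.

**Lemma 3.2.**

1. *A triple of color $i$ of a cell in layer $p$ belongs to exactly one other cell, which lies in layer $p\triangle\{i\}$. Two distinct cells share either exactly such a triple or at most one variable.*
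2. *If two variables from distinct summit ports share a cell, then both belong to the summit.*
3. *A variable outside a cell $\sigma$ shares a cell with at most three variables of $\sigma$.*
4. *A cell other than the summit meets at most three summit ports.*

*Proof.* 1. Adding color $i$ to $p$ changes $u_x^p$ by the same vector for the three positions of a triple of color $i$. This gives the second cell. Conversely, suppose that cells in layers $p,p'$ share variables at positions $x\ne y$. Then $u_x^p-u_x^{p'}=u_y^p-u_y^{p'}$. So for each color in $p\triangle p'$, the triple through $x$ contains $y$. There is at most one such triple.

2\. If the two variables have positions $y,y'$, then $u_y^p-u_{y'}^p=u_x^{[D]}-u_{x'}^{[D]}$ for some $p$ and some $x\ne x'$. The right side equals 1 on at least two triples through $x$. Thus $y=x$, and likewise $y'=x'$.

3\. Let $\sigma=(p,\zeta)$. If $(x,\xi)$ shares a cell in layer $p'$ with the variable of $\sigma$ at position $y$, then
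$$0\ne\zeta+u_x^p-\xi=(u_y^{p'}-u_y^p)-(u_x^{p'}-u_x^p).$$
The support of this vector contains a triple avoiding $x$, and every such triple contains $y$.

4\. If $\zeta+u_y^p=u_x^{[D]}$ and $(p,\zeta)$ is not the summit, then $\zeta$ equals 1 on some triple. Every such triple contains $x$. ∎

By item 1, the cells of a gadget sum to zero if each variable has a fixed weight and layer $p$ has sign $(-1)^{|p|}$.

The cells containing a variable $v$ are the vertices of a $D$-dimensional cube, whose edges are the triples containing $v$. The other two variables of such a triple are the *partners* of the edge.

**Lemma 3.3.** *The cube of $v$ has the following properties.*

1. *Apart from the edges at the port of $v$, at most two edges have a partner in any given port.*
2. *Apart from the edges at the summit, the partners of the edges meet at most four summit ports.*
3. *Let $a\ne v$ be a variable of the same mode. Consider the edges with a partner that shares a cell with $a$. Either they are all incident with one vertex, or they lie in one facet and have at most two colors.*

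*Proof.* Let $v=(x,\xi)$. A partner at position $y$ of an edge at layer $p$ lies in the port $\xi+u_y^p-u_x^p$. The position $y$ determines the color $i$ of the edge.

1\. If $u_y^p-u_x^p=0$, then $p\subseteq\{i\}$, and the edge is at the port of $v$. Otherwise this vector equals 1 on a triple, which must contain $y$. This leaves at most two choices for $y$, and each determines $p\setminus\{i\}$.

2\. Suppose that $\xi=u_{x'}^{[D]}-u_y^p+u_x^p$ with $x'\ne x$. If $x'=y$ and $p\cup\{i\}=[D]$, the edge is at the summit. Otherwise $\xi$ equals 1 on a triple avoiding $x$, and every such triple contains $x'$.

3\. Let $a=(x',\xi')$. For an edge under consideration, there is a $p'$ with
$$\eta:=\xi-\xi'=u_x^p-u_y^p+u_y^{p'}-u_{x'}^{p'}.$$
If $x'\ne x$, the values of $\eta$ on the triples through $x$ determine $p\setminus\{i\}$. This is the first alternative.

If $x'=x$, then $\eta\ne0$, and $\eta$ is nonzero on a triple through $x$. Fix one, of color $j$. Then $i\ne j$, and the sign of this value decides whether $j\in p$. Moreover, $y$ lies in the other triple of color $j$ in the support of $\eta$. This is the second alternative. ∎

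## 4. A family of decompositions

From now on, $N$ is large in terms of $\varepsilon$ and of the pattern of Lemma 2.2. Constants in $O(\cdot)$ depend only on $\varepsilon$.

### 4.1. The skeleton

Let $q$ be even, with $N^{\varepsilon/2}\le q\le N^{\varepsilon/2}+2$. Set aside $mq$ *border* indices, divided into $q$ blocks of size $m$ numbered modulo $q$. The other $n=N-mq$ indices are *inner*. Let $i\mapsto i^+$ be a permutation that fixes the inner indices and maps each block onto the next.

A variable is *inner* if both its indices are inner. Otherwise it is a *border variable*, and we give it a kind. The variable $a_{ij}$ has kind 1 if only $i$ is a border index, and kind 2 if only $j$ is. If both are, it has kind 1 when their blocks have equal parity, and kind 2 otherwise. The same rule gives $b_{jk}$ kind 2 or 3, and $c_{ki}$ kind 3 or 1. Positions in $P$ will only be occupied by border variables of the same kind.

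A *star of kind 1* is a set of true monomials
$$\{a_{ij}b_{jk}c_{ki}:i\in I\},$$
where $I$ is a block and all $a_{ij},c_{ki}$ have kind 1. Its *center* is $b_{jk}$, and its *pairs* are the $(a_{ij},c_{ki})$. A cell *carries* this star if $b_{jk}$ is its passenger in mode $B$ and the pairs occupy the positions $(x,x)$, $x\in H_1$. Stars of kinds 2 and 3 are defined cyclically.

**Roots.** The *root stars* of kind 1 are those with $k=j^+$, where $j$ is inner or lies in a block with the parity of $I$. The other kinds are defined cyclically. There are $L=q(n+mq/2)$ root stars of each kind, and their pairs cover each border variable exactly once. We group them into $L$ triples, with one star of each kind, so that:

- **(R1)** the three centers are all inner or all border variables;
- **(R2)** in each of the slots $i,j,k$, the three stars use disjoint sets of indices, which lie in different blocks if the centers are border variables;
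- **(R3)** at most one variable in their pairs is the center of a root star.

For inner centers, group the stars with the same block and centers $b_{jj}$, $c_{j+1,j+1}$, $a_{j+2,j+2}$, with inner indices taken modulo $n$.

For border centers, the pairs of a star contain at most one center, and only an $O(1/q)$ fraction of the stars contain one. So each star is incompatible with an $O(1/q)$ fraction of the stars of another kind. Two applications of Hall's theorem give the grouping.

Each triple of stars is carried by one cell with three passengers, called a *root*.

**Core variables.** Choose a variable $a_p$ for each row $p$ of the pattern, a variable $c_\ell$ for each column $\ell$, and one variable $b_*$. Their indices are pairwise distinct border indices. They occupy positions in $P$ in distinct roots, chosen among the roots with no center of a root star at such a position.

These variables and the inner variables are the *core* variables. A variable is *marked* if it is a core variable or the center of a root star. A pair is marked if both its variables are.

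**Carriers and moulds.** We maintain a graph $\Gamma$ on the variables. Initially it joins the true pairs, the marked pairs, the pairs in a common root, and the pairs in a common star with inner center.

We add two sorts of cells. For each star with inner center that is not a root star, we add a *carrier*: a cell with one passenger that carries this star. A *mould* of a monomial is a cell without passengers having this monomial as a triple. We add a mould of:

- **(M1)** each true monomial with at least two border indices that lies in no root star;
- **(M2)** each product of the passengers of a root with border centers;
- **(M3)** each $a_pb_*c_\ell$ whose entry is labeled "free";
- **(M4)** each $a_pb_*c_\ell$ whose entry is labeled "nonzero";
- **(M5)** each of the other triples of the moulds in (M4).

These cells are created one at a time. Their remaining positions are filled with distinct unmarked variables, called *helpers*, subject to two conditions on the current graph:

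- **(H1)** no helper is equal or adjacent to another variable of the cell;
- **(H2)** every variable is adjacent to at most $K$ helpers.

All pairs of the new cell are then added to $\Gamma$.

Such a choice is possible. There are $O(NL)$ cells, and each variable is prescribed in $O(N)$ of them. We choose helpers at random among the variables of the required mode and kind that have been used at most $CN$ times. For a large constant $C$, these are the majority. Every variable then has $O(N)$ neighbors among the border variables. The probability that (H1) or (H2) fails is $O(1/q)+O(N^2q^{-K-1})=o(1)$.

The roots, carriers and moulds form the *skeleton*.

**Lemma 4.1.**

1. *Consider two variables of different modes, other than passengers, in a root or carrier. Unless they form a pair of one of its stars, they form a pair that is not true, not marked, and in no other skeleton cell.*
2. *A monomial of a skeleton cell that contains a true pair is true. No monomial of a skeleton cell has exactly two core variables.*
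3. *Each true monomial with a border index, and each monomial in (M3) or (M4), is a monomial of exactly one skeleton cell.*

*Proof.* By (H1), a pair containing a helper is not in the initial graph. It belongs to no other skeleton cell, except when a mould in (M4) shares a triple with a mould in (M5). Any other pair in a skeleton cell is true, is marked, or lies in a root or in a star with inner center.

By (R2), variables from different stars of a root never form a true pair. Apart from their passengers, the roots are disjoint, and each has at most one marked variable. Two variables of different modes taken from the pairs of a star determine that star. Stars of different kinds share no monomial, since each variable has only one kind. Finally, no two of the variables $a_p,b_*,c_\ell$ form a true pair. The three statements follow from these facts and the list (M1)–(M5). ∎

### 4.2. Attaching the gadgets

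The list of *targets* consists of each carrier without its passenger, one copy of each mould in (M4), and eight copies of each other mould.

We keep a *pool* of $L$ cells that partitions the border variables. Initially it consists of the *root copies*, which are copies of the roots without their passengers. To *attach* a gadget, we identify its ports with pool cells and replace these cells in the pool by its outputs. Before the identification, the positions of each pool cell may be multiplied by an element of $H_1$.

Some ports are prescribed. The others are *free*, and are chosen so that:

- **(G1)** no variable of a free port is adjacent to a variable of another port;
- **(G2)** every variable has neighbors in at most $K$ free ports.

All pairs that lie in a cell of the gadget are then added to $\Gamma$.

To process a target, we first attach one gadget for each pool cell that meets it, with that cell as the only prescribed port. The free ports avoid the target. By Lemma 3.2(1), the variables of the target now lie in distinct pool cells. We then attach a gadget having these cells as summit ports and the target as summit. This is possible because $H_1$ is transitive on the positions of a given mode and kind.

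We process the targets in rounds. A target shares a pool cell with $O(N)$ other targets. If $s$ targets remain, we can therefore select $\lceil s/(CN)\rceil$ of them that meet disjoint sets of pool cells. Since $s=O(NL)$, a large constant $C$ ensures that the round uses less than half of the pool. Free ports are drawn at random from the cells that are untouched in this round and meet no selected target.

There are $O(N\log N)$ rounds, and a variable enters at most two gadgets per round. So every variable has $O(N\log N)$ border neighbors throughout. The probability that (G1) or (G2) fails for a given gadget is
$$O\big(q^{-1}\log N\big)+O\big(N^2(q^{-1}\log N)^{K+1}\big)=o(1).$$
Thus the process can be completed. It uses $O(qN^2)$ gadgets. Every root copy becomes a port, since every border variable lies in a target.

The *live* cells are the roots, the carriers, and all cells of gadgets except the ports, the targets, and the outputs later used as ports. A pair is *old* for a gadget if it was in $\Gamma$ before the gadget was attached. A triple of the gadget is *new* if it has no old pair. We regard the skeleton as the first *stage* of the construction, and each gadget as a further stage.

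**Lemma 4.2.**

1. *A pair in a cell of a gadget is old if and only if it lies in a port or in the target.*
2. *If a monomial of some cell contains a given pair, then it is a monomial of a cell of the stage at which this pair entered $\Gamma$.*
3. *Each new triple, and each triple of a root or carrier, occurs in exactly two live cells. Each monomial of a star carried by a root or carrier, and each monomial in (M4), occurs in exactly one.*

*Proof.* Item 1 follows from (G1) and Lemma 3.2(2). With Lemma 3.2(1), it shows that a triple containing an old pair is a triple of a port or of the target. Item 2 follows by induction on the stage.

Each triple of a gadget occurs in two adjacent layers. The layers $\emptyset$, $\{1,2,3\}$ and $[D]$ are at distance at least 3 from each other, and all other layers are live. So a triple of a port or target occurs in exactly one live cell of that gadget, and in no output. In particular, using an output as a port replaces one live occurrence of each of its triples by another. Item 3 now follows from Lemma 4.1. ∎

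### 4.3. The decompositions

Let $\pi_1,\dots,\pi_n$ be the products of the passengers of the roots with inner centers. Each comes from $q$ roots. With $\Phi_n$ written in the inner variables, put
$$\Phi(\nu)=\Phi_n-\sum_j\nu_j\pi_j,\qquad r=\min_{\nu\in\mathbb F^n}\operatorname{rank}\Phi(\nu)\le R(N).$$

A list of rank-1 terms is *normal* if it consists, in a fixed order, of the terms of all live cells with arbitrary nonzero weights, followed by $r+3$ nonzero *core terms* that involve only core variables. Its length is
$$F=r+3+O(qN^2)\le R(N)+N^{2+\varepsilon}.$$

Let $\mathcal M$ be the set of lists obtained from normal lists by trace transformations. We define $\mathcal C$ as the set of decompositions of $\Phi_N$ whose list of terms lies in $\mathcal M$.

In a normal decomposition, Lemma 4.2(3) has two consequences. Each monomial of a star carried by a root or carrier has coefficient 1 in that cell. Each new triple, and each triple of a root or carrier, has opposite coefficients in its two live cells.

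**Lemma 4.3.** *The core terms of a normal decomposition sum to*
$$\Phi(\nu)+\sum_{p,\ell}M_{p\ell}\,a_pb_*c_\ell,\tag{3}$$
*where $M$ is a realization of the pattern. This tensor has rank $r+3$. The products of the core terms' factors in any two modes are linearly independent.*

*Proof.* The only monomials of live cells that consist of core variables are the $\pi_j$ and those in (M3) and (M4). This gives (3). The matrix $M$ obeys the pattern by Lemma 4.2(3).

We use the substitution method [8, 3]. Choose $\operatorname{rank}M$ independent rows of $M$. Substituting suitable combinations of the other variables of mode $A$ for the corresponding $a_p$ removes $\operatorname{rank}M$ terms from any decomposition of (3). Setting $b_*=0$ then leaves $\Phi(\nu)$. So (3) has rank at least $r+\operatorname{rank}M\ge r+3$, and equality must hold.

A dependence among the products in two modes would allow one term to be absorbed by the others. ∎

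**Lemma 4.4.** *Every realization $M$ occurs in (3) for some normal decomposition. This decomposition can be chosen continuously in a factorization of $M$ with inner dimension 3.*

*Proof.* Fix $\nu$ with $\operatorname{rank}\Phi(\nu)=r$. Weight the roots so that their stars have coefficient 1 and the total coefficient of $\pi_j$ is $\nu_j$. This is possible because $q\ge2$, and because multiplying the weight of a passenger by $\lambda$ can be compensated in the pairs of its star. Weight each root copy so that it cancels the triples of its root.

In each gadget, give every variable the weight it has in its port, and give layer $p\neq\emptyset$ the sign $(-1)^{|p|+1}$. The cells outside layer $\emptyset$ then have the same sum as the ports. Multiplying the weights of a port by $\lambda$ in one mode and by $\lambda^{-1}$ in another does not change its sum. The variables of the summit lie in distinct ports, so the target can be given arbitrary nonzero weights. Consequently,
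$$\sum(\text{live cells of gadgets})=\sum(\text{root copies})-\sum(\text{targets}),$$
where the weights of the targets are at our disposal.

Give weight 1 to all variables of a carrier and of its target. Their difference is the star.

Next, consider eight copies of a mould of $abc$, indexed by $(i,j,k)\in\{0,1\}^3$. Give $a$ the weight $1+|t|+(1-i)t$, give $b$ and $c$ the weights $2-j$ and $2-k$, and give all other variables weight 1. With signs $(-1)^{i+j+k}$, these copies sum to $t\,abc$, for any $t\in\mathbb F$.

Use the single targets of (M4) to produce the monomials $-M_{p\ell}a_pb_*c_\ell$ with label "nonzero". Use the other moulds to supply (M1), to cancel (M2) and (M5), and to produce the free entries of $-M$. The live cells now sum to $\Phi_N$ minus (3).

A fixed optimal decomposition of $\Phi(\nu)$ and the factorization of $M$ give the core terms. All choices are continuous. ∎

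## 5. Rigidity of the decompositions

Let $\mathcal N$ be the span of the monomials of all cells and of the monomials in core variables. It contains $\Phi_N$ and the sum of every normal list.

**Theorem 5.1.** *Consider a variation of the factors of a normal decomposition, and suppose that the resulting variation of the sum lies in $\mathcal N$. Then it is the sum of an infinitesimal trace transformation, inessential variations of the live cells, and a variation of the core terms within the core variables.*

Inessential variations change the sum by elements of $\mathcal N$, so we may discard them at any point. We treat the cells in the reverse order of their construction.

### 5.1. The gadgets

**Lemma 5.2.** *For each gadget there are linear maps $\delta$, defined on its variables, that induce the variation of its live cells up to inessential variations. If an output $\sigma$ is used by a gadget with maps $\delta_\sigma$, then $\delta(v)-\delta_\sigma(v)\in\mathbb Fv$ for all $v\in\sigma$.*

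*Proof.* For a cell $\sigma$ of a gadget that is not live, let $\kappa_\sigma$ be the sum of its triples, each with its coefficient in the neighboring live cell of that gadget. The live cells of the gadget sum to $\sum_\sigma\kappa_\sigma$. A used output and the corresponding port have opposite tensors $\kappa_\sigma$.

Fix a gadget $\mathcal G$, and assume the lemma for all later gadgets. Modulo $\mathcal N$, their contributions cancel along the outputs and ports that join them to each other. What remains comes from targets, from root copies, and from outputs of $\mathcal G$ or of earlier gadgets. Except for the outputs of $\mathcal G$, these involve only monomials with a pair that is old for $\mathcal G$. The same holds for the variations of earlier live cells and of core terms. Therefore
$$\sum_{\sigma\text{ live in }\mathcal G}(\text{variation of }\sigma)-\sum_{\sigma\text{ used output of }\mathcal G}\delta_\sigma\cdot\kappa_\sigma\tag{4}$$
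vanishes on every monomial outside $\mathcal N$ that has no old pair. By Lemma 4.2(2), this applies to every monomial that has no old pair, has a pair in a cell of $\mathcal G$, and is not a triple of $\mathcal G$.

*Step 1: coordinates outside a cell.* Fix any variable $a$, say of mode $A$. Call a variable of $\mathcal G$ *bad* if it forms an old pair with $a$ or shares a cell of $\mathcal G$ with $a$. Bad variables of the first sort lie in prescribed ports or in at most $K$ free ports. By Lemma 3.2, a cell that is not a port or target and does not contain $a$ has $O_K(1)$ bad variables.

Let $\sigma$ be live with $a\notin\sigma$, and let $w\notin X$. By Lemma 3.1(1), there are $b_y,c_z\in\sigma$ that are not bad and satisfy $y+z=w$. This pair lies in no triple, hence in no other cell of $\mathcal G$. The coefficient of $ab_yc_z$ in (4) gives $\alpha_w[a]=0$.

Now let $v\ne a$ be a variable of $\mathcal G$ at position $x\in X$. Label each live cell containing $v$ with its value of $\alpha_x[a]/\tau_x$. Suppose that an edge $vbc$ of the cube of $v$ joins two live cells and has no bad partner. The triple $vbc$ has opposite coefficients in these cells. So the coefficient of $abc$ in (4) shows that their labels are equal.

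Delete from the cube the cells that are not live, and the single vertex of Lemma 3.3(3) if the first alternative holds. Also delete an endpoint of each remaining edge with a partner that forms an old pair with $a$. By Lemma 3.3(1)–(2), we delete $O_K(1)$ vertices. The remaining edges with a bad partner lie in one facet and have at most two colors.

The remaining vertices are connected by edges without bad partners. Indeed, a $k$-dimensional cube is $k$-connected. This applies to the opposite facet, and to the subcubes of dimension $D-3$ obtained from the first facet by omitting two colors. Each of these subcubes retains an edge to the opposite facet.

Thus the remaining vertices have a common label, which we call $\delta(v)[a]$. A deleted live cell that does not contain $a$ has this label too. Indeed, all but $O_K(1)$ of its $D$ edges have no bad partner and lead to a remaining vertex.

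Put $\delta(v)[v]=0$, and do the same in the other modes. Subtract the variation induced by $\delta$ from the live cells of $\mathcal G$. In each of them, the residual vectors $\alpha_w,\beta_w,\gamma_w$ now involve only variables of that cell. Expression (4) becomes the sum of these residuals and of tensors whose monomials contain a pair from a cell that is not live.

*Step 2: coordinates inside a cell.* Let $\sigma$ be live and let $h\ne0$. Consider a monomial $a_xb_yc_z$ in the variables of $\sigma$ with $x+y+z=h$. No other cell of $\mathcal G$ contains all three variables. So (2) vanishes, unless a pair of this monomial lies in a cell that is not live.

Such pairs lie in triples of a single color. Hence there are at most three exceptions at each position. By Lemma 3.1(4), the residual is inessential.

*Step 3: used outputs.* It follows that $\sum_\sigma(\delta-\delta_\sigma)\cdot\kappa_\sigma$, summed over the used outputs, vanishes on the monomials described after (4). These outputs are pairwise disjoint.

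Let $v\in\sigma$ and $a\ne v$ be variables of mode $A$. There is a triple $vbc$ of $\sigma$ such that neither $ab$ nor $ac$ is old or lies in a triple of $\sigma$. If $a\notin\sigma$, choose $b,c$ that are not bad. If $a\in\sigma$, use Lemma 3.1(3). The coefficient of $abc$ gives $(\delta-\delta_\sigma)(v)[a]=0$. The other modes are analogous. ∎

The gadgets containing a given border variable form a chain, linked through pool cells. So by Lemma 5.2 we can use the same maps $\delta$ for all gadgets. We extend them by zero on the inner variables.

### 5.2. The carriers and the roots

Subtract the variation induced by $\delta$ from all live cells. The live cells sum to $\Phi_N$ minus a tensor in the core variables. Hence
$$\delta\cdot\Phi_N+\sum_{\sigma\text{ root or carrier}}(\text{residual of }\sigma)\tag{5}$$
vanishes on every monomial outside $\mathcal N$ that has no marked pair. Every monomial of $\delta\cdot\Phi_N$ contains a true pair.

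**Lemma 5.3.** *Up to inessential variations, the residual of a root or carrier only moves its passengers. That is, the only nonzero vectors are $\alpha_0$, $\beta_0$ or $\gamma_0$, in the modes with a passenger.*

*Proof.* A residual of this form involves only monomials with a true or marked pair. We use only monomials with no such pair, so cells that have already been treated can be ignored. Let $\sigma$ be the last untreated carrier or, if none remains, an untreated root.

Consider mode $A$. Let $w\in H$, with $w\ne0$ if $\sigma$ has a passenger in this mode. Let $a$ be a variable outside $\sigma$, or that passenger. We claim that $\sigma$ has variables $b_y,c_z$ with $y,z\ne0$ and $y+z=w$ such that no pair of $ab_yc_z$ is true, marked, or in another untreated root or carrier.

For a carrier, Lemma 3.1(1) gives at least $Q/10$ disjoint pairs of helpers with $y+z=w$ when $w\ne0$. When $w=0$ is allowed, there are $m$ such pairs. The claim follows from (H1) and (H2).

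For a root, take $y\in H_2$ and $z\in H_1$. The variables $b_y$ have distinct indices in slot $j$, and the variables $c_z$ have distinct indices in slot $i$. So $a$ forms a true pair with at most one of each. Avoid these, and avoid the marked variable at a position in $P$, if there is one. An unmarked variable lies in only one root, which proves the claim.

By Lemmas 4.1(1) and 4.2(2), the monomial $ab_yc_z$ is not in $\mathcal N$. Thus the residual of $\sigma$ vanishes on it. For $a\notin\sigma$, this says that $\alpha_w[a]=0$.

The same lemmas show that (2) vanishes for all positions in $P$ with $x+y+z=h\ne0$, unless the monomial contains a pair of a star of $\sigma$. This happens only if it uses position $h$ in a mode with a passenger. Apply Lemma 3.1(4) with these positions as $P_0$. After discarding inessential variations, we have $f_0=0$ and $f_h=0$ outside $P_0$. The values on $P_0$ are coordinates of the permitted vectors $\alpha_0,\beta_0,\gamma_0$.

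Finally, take $a$ to be the passenger in the claim. Since $y,z\ne w$, formula (2) gives $\alpha_w[a]=0$. The other modes are analogous. ∎

### 5.3. Recovering the trace transformation

*Proof of Theorem 5.1.* By Lemmas 4.1(2) and 4.2(2), expression (5) vanishes on every monomial that is not true, contains a true pair, and has no marked pair. On such a monomial, a residual contributes only through a pair of one of its stars.

Each row and each column contains at most two marked border variables. A border variable $a_{ij}$ is a passenger only if $j=i^+$, and its stars then use half of the border indices $k$.

Let $a_{ij}$ be a border variable, and let $i'\ne i$ and $j'\ne j$. Choose a border index $k$ such that $b_{jk},c_{ki}$ are unmarked and do not form a pair of a carried star. The coefficient of $a_{i'j'}b_{jk}c_{ki}$ gives $\delta(a_{ij})[a_{i'j'}]=0$.

Next fix $j\ne j'$. For border variables $a_{ij}$ and $b_{j'k}$, put
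$$s_i=\delta(a_{ij})[a_{ij'}],\qquad t_k=\delta(b_{j'k})[b_{jk}].$$
The coefficient of $a_{ij'}b_{jk}c_{ki}$ gives $s_i+t_k=0$, provided that this monomial has no marked pair and no pair of a carried star. For each $i$, this holds for at least $mq/2-5$ border indices $k$. If $i^+\ne j$, it holds for all but five of them. The symmetric statements hold for each $k$. Hence all $s_i$ equal one number $G_{jj'}$, and all $t_k$ equal $-G_{jj'}$.

The numbers $G_{jj'}$ define the infinitesimal trace transformation
$$a_{ij}\mapsto\sum_{j'\ne j}G_{jj'}a_{ij'},\qquad b_{j'k}\mapsto-\sum_{j\ne j'}G_{jj'}b_{jk}.$$
Subtract it, and its two cyclic analogues, from the whole variation. Now $\delta(v)\in\mathbb Fv$ for every border variable $v$. So, up to inessential variations, only the passengers and the core terms move.

Consider a carried star of kind 1, and one of its pairs $(a,c)$ with both variables unmarked. No other carried star has the pair $(a,c)$, and pairs of stars of other kinds contain neither $a$ nor $c$. For every $b$ other than the center, the coefficient of $abc$ therefore shows that the passenger does not move in the direction $b$. The same holds for the other kinds. Thus all variations of live cells are inessential.

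The variation of the sum of the core terms now lies in $\mathcal N$. By Lemmas 4.1(2) and 4.2(2), no monomial of $\mathcal N$ has exactly two core variables. The linear independence in Lemma 4.3 then shows that the factors of the core terms move only within the core variables. ∎

## 6. Connected components and discretizable decompositions

### 6.1. The family is open and closed

**Proposition 6.1.** *The set $\mathcal C$ is open in $\mathrm{PD}_F(N)$.*

*Proof.* It suffices to work near a normal decomposition $z_0$, in the manifold of lists of nonzero rank-1 tensors. The set $\mathcal M$ is parametrized smoothly by the trace transformation $g$, the weights and the core terms. Restrict the parameters to a slice on which the differential at $z_0$ is injective and has the same image. This gives a submanifold $\mathcal M'\subseteq\mathcal M$ through $z_0$. Its tangent space contains all the variations in the conclusion of Theorem 5.1.

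In a chart, fix a complement $E$ of this tangent space. Every nearby list can be written as $z=z'+e$ with $z'\in\mathcal M'$ and $e\in E$. Let $\Sigma$ denote the sum of the terms. If $z$ is a decomposition and $g$ is the parameter of $z'$, then
$$d\Sigma_{z_0}(e)+o(\|e\|)=\Phi_N-\Sigma(z')\in g\mathcal N.$$

Suppose that there are decompositions $z\to z_0$ with $e\ne0$. Then $g$ tends to the identity, and a subsequence of $e/\|e\|$ tends to a nonzero $e_0\in E$ with $d\Sigma_{z_0}(e_0)\in\mathcal N$. This contradicts Theorem 5.1. ∎

To control the trace transformations, we use the cyclic products of the factor matrices, on which the criterion of [2] is also based.

**Lemma 6.2.** *Let $z\in\mathcal C$ be obtained from a normal decomposition by $(g_1,g_2,g_3)$. Each matrix $g_sE_{jj}g_s^{-1}$, where $E_{jj}$ is a diagonal matrix unit, is given by a fixed polynomial with rational coefficients in the terms of $z$.*

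*Proof.* The linear map $U\otimes V\otimes W\mapsto VWU$ turns trace transformations into conjugation by $g_2$. Apply it to the sum of a root or carrier of a normal decomposition. Only the monomials of the stars contribute, and their coefficients are 1.

A carrier of kind 1 with center $b_{jk}$ gives $mE_{jj}$. This covers every inner index $j$. A carrier of kind 2 gives $\sum_{j\in I}E_{jj}$, and every block $I$ occurs.

For a border index $j$, take a root with center $b_{jj^+}$. It gives $mE_{jj}$ plus a diagonal matrix supported on other blocks, by (R2). Multiplication by the projector of the block of $j$ isolates $mE_{jj}$. The cases $s=1,3$ are analogous. ∎

Choosing a nonzero column of each $g_sE_{jj}g_s^{-1}$ recovers $g_s$ up to a diagonal factor. Diagonal trace transformations preserve normal lists. Hence a decomposition in $\mathcal C$ can be made normal by a trace transformation that depends rationally, and locally continuously, on its terms.

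**Proposition 6.3.** *The set $\mathcal C$ is closed in $\mathrm{PD}_F(N)$.*

*Proof.* Take a convergent sequence in $\mathcal C$. The matrices of Lemma 6.2 converge to complete systems of orthogonal idempotents of rank one. So the normalizing transformations can be chosen to converge to invertible ones, and we may assume that the sequence is normal.

In each live cell, all products $\tau_x\tau_y\tau_z$ are bounded, since they are $Q$ times entries of a term. Call the cell *steady* if they are also bounded away from zero. For this it suffices that each position occur in one product that is bounded away from zero. Indeed, each weight is then comparable to the largest weight in its mode.

Every position of a root occurs in a monomial of a star, whose coefficient is 1. So the roots are steady.

We continue by induction over the gadgets. The triples of the ports have coefficients bounded away from zero, since they also occur in earlier live cells. For a layer $p$ other than $\emptyset,\{1,2,3\},[D]$, let $\Delta(p)$ be the absolute value of the product of all weights in that layer. For every color $i$, it equals the absolute value of the product of the coefficients of the triples of color $i$.

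It follows that $\Delta$ agrees on adjacent layers of this sort, hence on all of them. Taking $p=\{1\}$ and $i=1$ shows that $\Delta$ is bounded away from zero. All coefficients are bounded above, so each is bounded away from zero. Every triple of the gadget occurs in one of these layers, so all its live cells are steady.

The carriers are then steady too, because their triples occur in gadgets and their stars have coefficient 1.

The limit therefore consists of the terms of the live cells with nonzero weights, and of $r+3$ terms in the core variables. None of the latter vanishes, by the rank bound in the proof of Lemma 4.3. ∎

*Proof of Theorem 2.1.* The set $\mathcal C$ is open and closed by Propositions 6.1 and 6.3. For $z\in\mathcal C$, normalize $z$, read the matrix $M$ from (3), and put $\varphi(z)=\rho(M)$.

Two normalizations differ by a diagonal trace transformation, which only rescales the rows and columns of $M$. So $\varphi$ is well defined and invariant. It is continuous and satisfies item 3, by Lemmas 2.2 and 6.2. Lemmas 2.2 and 4.4 provide $\psi$.

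Finally, suppose that the terms $z_s$ of some $z\in\mathcal C$ satisfy $\sum_s\lambda_sz_s=0$, with some $\lambda_s=1$. The lists $((1-t\lambda_s)z_s)_s$, for $0\le t\le1$, form a path of decompositions. This path stays in $\mathcal C$ and ends at a list with a zero term, which is impossible. ∎

### 6.2. Consequences

**Corollary 6.4.** *Let $\theta\in\mathbb F$ be an algebraic number and let $\varepsilon>0$. For all large $N$, there are $F\le R(N)+N^{2+\varepsilon}$ and a connected component of $\mathrm{PD}_F(N)$ with the following property. For every decomposition equivalent to a member of this component, the field generated by the entries of its terms contains $\theta$.*

*In particular, some real components contain no discretizable decomposition, and some complex components contain no decomposition equivalent to a real one.*

*Proof.* Let $\mathcal S$ be the set of roots in $\mathbb F$ of the minimal polynomial of $\theta$. The map $\varphi$ equals $\theta$ on the component of $\psi(\theta)$. Permutations do not change the field generated by the terms, so items 2 and 3 of Theorem 2.1 give the first statement.

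If the factors of a decomposition have entries in $t\mathbb Z$, its terms have entries in $t^3\mathbb Z$. Their sum has an entry equal to 1, so the terms are rational. It remains to take $\theta=\sqrt2$ and $\theta=\sqrt{-1}$. ∎

**Corollary 6.5.** *Let $\mathbb F=\mathbb R$, let $\mathcal K$ be a finite connected simplicial complex, and let $\varepsilon>0$. For all large $N$, there is an $F\le R(N)+N^{2+\varepsilon}$ such that a connected component of $\mathrm{PD}_F(N)$ has a retract homotopy equivalent to $\mathcal K$. In particular, every finitely presented group is a retract of the fundamental group of such a component.*

*Proof.* Let $\mathcal S$ be the set of vectors with coordinate sum 1 whose support is a face of $\mathcal K$. It is an algebraic set defined over $\mathbb Q$. Moving each vector linearly to its normalized positive part deforms $\mathcal S$ onto $\mathcal K$. Apply Theorem 2.1, and take the component containing $\psi(\mathcal S)$. ∎

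## 7. Conclusions

We have shown that, for large $N$ and within $N^{2+\varepsilon}$ terms of the rank, the set of decompositions of the matrix multiplication tensor can reproduce any algebraic set defined over $\mathbb Q$. The obstructions to discretizability observed in [2, 15] for single equivalence classes can therefore hold on entire connected components. A method that moves continuously through exact decompositions of fixed length, and applies invariance transformations, cannot discretize every fast algorithm.

The matrix sizes required by the construction are very large, so the result says nothing about the small formats used in practice. It also does not separate the rank over $\mathbb Q$ from the rank over $\mathbb R$. Whether the same universality holds for decompositions with exactly $R(N)$ terms remains open.
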